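\documentclass[pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{The splitting limit of the map equation in community detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Infomap detects communities by minimizing the map equation. It succeeds on
benchmarks where modularity both merges and splits clusters, and Lancichinetti
and Fortunato left open whether it too breaks random subgraphs. We determine
when it does, for the global minimum of the two-level map equation on undirected
graphs. For an Erd\H{o}s--R\'enyi graph with $n$ vertices we locate the
threshold to within an additive $o(1)$: the graph is left whole above the average
degree $\log_2 n-1.3566\ldots$, and just below it the graph disintegrates into
modules of about $\ln n$ vertices. On every graph of bounded degree, a module of
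average internal degree $k\ge2$ has at most $n^{1-2/k}$ vertices, up to a
logarithmic factor. This exponent is exact. On bounded-degree benchmark graphs
with randomly linked, random-like clusters of minimum internal degree $k\ge 6$,
the planted partition is with high probability the unique minimum whenever all
cluster sizes lie between a constant times $\ln n$ and $o(n^{1-2/k})$, however
heterogeneous they are and however large the fixed mixing parameter is.
\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

Many networks are organized in communities, groups of vertices that are better
connected to each other than to the rest of the
system~\cite{girvan02,fortunato10}. A common way to find them is to assign a
score to every partition of the vertices and to look for the best one. The two
best known scores are the modularity of Newman and Girvan~\cite{newman04} and
the map equation of Rosvall and Bergstrom~\cite{rosvall08,rosvall09}, on which
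the method Infomap is based.

Modularity merges small clusters~\cite{fortunato07} and finds modules in random
graphs~\cite{guimera04,mcdiarmid20}. Lancichinetti and Fortunato~\cite{lf11}
showed that a resolution parameter cannot remove both defects when cluster sizes
are broadly distributed. Infomap, which had already stood out in a comparative
analysis~\cite{lf09}, recovered the planted partition in those tests. They
suspected nonetheless that it has a resolution limit on larger networks and that
it might break random subgraphs, and they conjectured that the two biases
accompany all methods of global optimization.

The first suspicion was confirmed by Kawamoto and Rosvall~\cite{kawamoto15}: the
map equation merges clusters whose number of edges is at most logarithmic in the
total cut. Less is known about splitting. Schaub et
al.~\cite{schaub12a,schaub12b} showed that rings and lattices are
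overpartitioned, an effect associated with their large diameter. Overfitting on
sparse networks has been observed numerically~\cite{ghasemian20} and has
motivated a regularized map equation~\cite{smiljanic20}. To our knowledge, the
global minimum has not been determined for a random graph, nor has it been proved
to be the planted partition of a sparse benchmark with clusters of very different
sizes.

In this paper we solve both problems asymptotically for the two-level map
equation. We find that it has an upper limit to the size of modules, which does
not depend on their diameter. On any graph with $n$ vertices and bounded degrees,
a subgraph of average internal degree $k\ge2$ cannot be a module if it is larger
than $n^{1-2/k}$ by more than a logarithmic factor (Theorem~\ref{thm:upper}). An
Erd\H{o}s--R\'enyi graph is left whole only from an average degree of about
$\log_2 n$, and we compute this threshold including its additive constant
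(Theorem~\ref{thm:er}). On bounded-degree benchmark graphs whose random-like
clusters have internal degree $k\ge6$, the planted partition is the exact optimum
if all sizes lie between the merging limit and the new one
(Theorem~\ref{thm:exact}). Clusters that exceed the new limit by a power of $n$
are dissolved into tiny modules, up to $o(n)$ vertices
(Theorem~\ref{thm:dissolve}).

Section~\ref{sec2} introduces the map equation and derives the upper limit for
arbitrary graphs. Section~\ref{sec3} treats random graphs and
Section~\ref{sec4} benchmark graphs. We discuss the results in
Section~\ref{sec5}.

\section{The problem of splitting clusters}
\label{sec2}

\subsection{The map equation}

We consider undirected graphs without loops, with $n$ vertices, $M$ edges and
degrees $k_i$. Isolated vertices carry no flow and are discarded. For a set $T$
of $t$ vertices, let $m_T$ be the number of edges inside $T$, $v_T$ its total
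degree and $b_T=v_T-2m_T$ the number of edges leaving it. We set
$\mu_T=b_T/v_T$ and $w_T=v_T/2M$.

The two-level map equation~\cite{rosvall08,rosvall09} is the length $L(\cP)$, per
step, of a description of a random walk based on the partition $\cP$. In natural
units, and with $B=\sum_{T\in\cP}b_T$, it reads
\begin{equation}
\label{map}
2M\,L(\cP)=B\ln B+\sum_{T\in\cP}\psi(T)-\sum_i k_i\ln k_i ,
\end{equation}
where
\begin{align}
\psi(T)&=(v_T+b_T)\ln(v_T+b_T)-2b_T\ln b_T=2m_T\ln v_T+v_T\,g(\mu_T),
\label{psi}\\
g(\mu)&=(1+\mu)\ln(1+\mu)-2\mu\ln\mu .\nonumber
\end{align}
On $[0,1]$ the function $g$ is concave, with $0\le g<3/2$, $g(1)=2\ln2$ and
$g'(1)=\ln 2-1$.

A partition is \emph{optimal} if it minimizes $L$ among all partitions, and its
sets are called \emph{modules}. Let $L_1$ be the value of $L$ for the partition
with one module. Then
\begin{equation}
\label{delta}
\Delta(\cP):=2M\,[L(\cP)-L_1]
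=B\ln\frac{B}{2M}+\sum_{T\in\cP}\Big[v_T\,g(\mu_T)-2m_T\ln\frac1{w_T}\Big].
\end{equation}
The last term is the origin of our results. An edge inside a module earns
$2\ln(1/w_T)$, so a few edges inside tiny modules can be worth more than many
edges inside a large one.

\begin{lemma}
\label{lem:conn}
Dividing a module into two parts with no edge between them does not increase $L$.
It strictly decreases $L$ if the module contains an edge.
\end{lemma}

\begin{proof}
The total cut $B$ is unchanged. The decrease of $\sum\psi$ is
$\phi(v_1+b_1,v_2+b_2)-\phi(2b_1,2b_2)$, where
$\phi(x,y)=(x+y)\ln(x+y)-x\ln x-y\ln y$. This function is nondecreasing in each
variable, and strictly increasing when the other variable is positive. Finally
$v_i+b_i=2b_i+2m_i>0$.
\end{proof}

\subsection{An upper limit to the size of modules}

Let $K\ge2$ be a bound on the degrees, and put $\ell_0=\lceil\ln 2M\rceil$ and
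$V_0=eK^2\ell_0$. We compare a module with the pieces of one of its spanning
trees, a device that has also been used to bound
modularity~\cite{prokhorenkova17}.

\begin{lemma}
\label{lem:tree}
A connected set of $t\ge\ell_0$ vertices can be divided into sets $T_i$ with
$\sum_i m_{T_i}\ln(1/w_{T_i})\ge t\ln(2M/V_0)$.
\end{lemma}

\begin{proof}
Root a spanning tree at a leaf. Repeatedly detach a lowest branch with at least
$\ell_0$ vertices, which has at most $1+(K-1)(\ell_0-1)$ vertices. Join the
remainder to an adjacent branch. The resulting sets are connected and have between
$\ell_0$ and $K\ell_0$ vertices. So they contain at least $t(1-1/\ell_0)$ edges
in all, and each has total degree at most $K^2\ell_0$. If
$x=\ln(2M/K^2\ell_0)\ge0$, the sum is at least $t(1-1/\ell_0)x\ge t(x-1)$.
If $x<0$ the claim is trivial.
\end{proof}

\begin{theorem}
\label{thm:upper}
Consider any graph with degrees at most $K$.

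(a) Let $T$ be a module of an optimal partition, with $t\ge\ell_0$ vertices and
average internal degree $\kappa=2m_T/t>0$. Then
\begin{equation}
\label{limit}
v_T\le e^{3/(1-\mu_T)}\,V_0^{2/\kappa}\,(2M)^{1-2/\kappa}.
\end{equation}

(b) If the graph is connected, $n\ge\ell_0$, and the average degree is less than
$\log_2(2M/V_0)$, then the partition with one module is not optimal.
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:conn}, $T$ is connected. Divide it as in
Lemma~\ref{lem:tree}. The derivative of $B\ln(B/2M)$ is at most $1$, so this term
of Eq.~(\ref{delta}) grows by at most $2m_T\le v_T$. The terms containing $g$ grow
by at most $3v_T/2$. Optimality gives
\[
0\le 3v_T+\kappa t\ln(2M/v_T)-2t\ln(2M/V_0).
\]
Dividing by $\kappa t=(1-\mu_T)v_T$ we obtain Eq.~(\ref{limit}).

(b) Divide the whole graph as in Lemma~\ref{lem:tree}, and let $\mu=B/2M$. By
concavity, $\sum v_Tg(\mu_T)\le 2Mg(\mu)$. The function $g(\mu)+\mu\ln\mu$ is
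increasing, hence at most $2\ln2$. Therefore
$\Delta\le 4M\ln2-2n\ln(2M/V_0)<0$.
\end{proof}

For bounded degrees and $\kappa\ge2$, part (a) says that a module has
$O\big(n^{1-2/\kappa}(\ln n)^{2/\kappa}\big)$ vertices. This holds however weakly
the module is attached to the rest of the graph. We now show that both parts are
asymptotically tight.

\section{Random graphs}
\label{sec3}

\subsection{The splitting threshold}

Let $G$ be the Erd\H{o}s--R\'enyi graph on $n$ vertices with edge probability
$p=d/n$. An event holds with high probability (w.h.p.) if its probability tends to
one as $n\to\infty$. The letters $c$ and $C$ denote positive constants that may
change from line to line. Define
\[
d_*=\log_2\frac{2n}{e^2\ln2}=\log_2n-1.3566\ldots,
\qquad
\sigma=d\ln2-\ln\frac{2nd}{e^2\ln n}.
\]

\begin{theorem}
\label{thm:er}
Fix $\epsilon>0$. The following statements hold w.h.p.

(a) If $d\ge d_*+\epsilon$, the partition with one module is the unique optimal
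partition of $G$.

(b) If $1+\epsilon\le d\le d_*-\epsilon$, the partition with one module is not
optimal.

(c) If $1.1\ln n\le d\le d_*-\epsilon$, then $\min L=L_1+2(\sigma+o(1))/d$. In
every optimal partition, all but $o(n)$ vertices lie in modules of size
$(1+o(1))\ln n$.
\end{theorem}

Observe that $\sigma=o(1)$ at $d=d_*$, and that $\partial\sigma/\partial d>1/2$ for
$d\ge\ln n$. For large $n$ we thus have $\sigma\ge\epsilon/3$ in case (a) and
$\sigma\le-\epsilon/3$ in case (c). Until the last paragraph of this Section we
assume $d\ge1.1\ln n$.

\subsection{Small and large subgraphs}

We use the following standard facts, which hold w.h.p.~\cite{bollobas01}. The
graph is connected, its degrees lie between $cd$ and $Cd$, and
$\sum_i|k_i-d|=o(nd)$. If $d\le\ln^3n$, then $2M=nd+o(n)$. We also use the bound
\begin{equation}
\label{spectral}
\|\mathbf A-p\mathbf J\|\le C\sqrt d ,
\end{equation}
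where $\mathbf A$ is the adjacency matrix and $\mathbf J$ the matrix of ones. It
holds w.h.p.\ whenever $d\ge c\ln n$~\cite{feige05,lei15}.

We call a nonempty set \emph{small} if $d\le\ln^3n$ and $t\le n/d^{50}$, and
\emph{large} otherwise. In particular all sets are large when $d>\ln^3n$.

\begin{lemma}
\label{lem:sets}
W.h.p., uniformly over large sets,
\begin{equation}
\label{large}
v_T=(1+o(1))dt,\qquad \frac{2m_T}{v_T}=w_T+o(1),\qquad
\frac{2m_T}{v_T}\ln\frac e{w_T}=w_T\ln\frac e{w_T}+o(1),
\end{equation}
and every small set satisfies
\begin{equation}
\label{small}
m_T\le t+\frac{2t\ln d}{\ln(n/t)}\le1.04\,t .
\end{equation}
\end{lemma}

\begin{proof}
For large sets $\ln(en/t)=O(d^{1/3})$. By Chernoff's bound,
$|v_T-dt|>d^{3/4}t$ has probability at most $2e^{-ct\sqrt d}$, and there are at most
$(en/t)^t$ sets of size $t$. This proves the first estimate.
Eq.~(\ref{spectral}) gives $2m_T=dt^2/n+O(t\sqrt d)$, so
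$2m_T/v_T=(1+o(1))w_T+O(d^{-1/2})$. The other two estimates follow, because
$\ln(e/w_T)=O(d^{1/3})$.

For a small size $t$, let $j$ be the least integer exceeding
$t+2t\ln d/\ln(n/t)$. The expected number of sets of size $t$ with at least $j$
edges is at most
\[
\Big(\frac{en}t\Big)^t\Big(\frac{etd}{2n}\Big)^j
\le(4d)^t\Big(\frac tn\Big)^{0.95(j-t)}\le(4d^{-0.9})^t ,
\]
whose sum over $t\ge1$ tends to zero.
\end{proof}

Since $B\ln(B/2M)\ge B-2M=-2\sum_Tm_T$, Eq.~(\ref{delta}) gives
\begin{equation}
\label{additive}
\Delta(\cP)\ge\sum_{T\in\cP}D(T),\qquad
D(T):=v_Tg(\mu_T)-2m_T\ln\frac e{w_T}.
\end{equation}
If all modules are small, the two sides differ by $O(n^2/M)=o(n)$.

For $w\le0.7$ we have $g(1-w)\ge g(0.3)>1.06$ and $w\ln(e/w)<0.95$. Hence
\begin{equation}
\label{Dlarge}
D(T)\ge0.1\,v_T\qquad\text{if $T$ is large and $w_T\le0.7$.}
\end{equation}
For a small set $1-\mu_T=O(1/d)$. Expanding $g$ around $1$ we find
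$D(T)/2=v_T\ln2-m_T\ln(2/w_T)+O(t/d)$, that is,
\begin{equation}
\label{Dsmall}
\tfrac12D(T)=v_T\ln2-m_T\ln\frac{2n}t+o(t)
+O\Big(\sum_{i\in T}\frac{|k_i-d|}{d}\Big).
\end{equation}
The error is $O(t)$ for each set, and it sums to $o(n)$ over disjoint sets. So we
need the largest possible value of $\sum m_T\ln(2n/t)$, with an error $o(n)$.

\subsection{The best division into small modules}

Set $\alpha=\ln(2n/(e\ln n))$, so that $\sigma=d\ln2-(\alpha+\ln d-1)$. We will see
that trees earn $\alpha$ per vertex, and that cycles add $\ln d-1$. Let
$\rho(x)=1/x+\ln x-1$, which is positive except at $x=1$, and
$\tilde\rho=\min(\rho/2,1)$.

\begin{lemma}
\label{lem:cycles}
Let $d\le\ln^3n$. W.h.p.\ every family of disjoint, connected, small sets satisfies
\[
\sum_Tm_T\ln\frac{2n}t\le\sum_Tt\,\big[\alpha-\tilde\rho(t/\ln n)\big]
+n(\ln d-1)+o(n).
\]
\end{lemma}

\begin{proof}
If $t>d^{10}$, Eq.~(\ref{small}) gives
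$m_T\ln(2n/t)\le t(\ln 2n-7\ln d)\le t(\alpha-1)$. So we may assume that all sets
have $t\le d^{10}$. Write $m_T=t-1+j_T$, where $j_T\ge0$ is the number of
independent cycles. We have the identity
\[
(t-1)\ln(2n/t)=t\,[\alpha-\rho(t/\ln n)]+\ln(t/2).
\]
The last term is $o(t)$ if $t\ge\sqrt{\ln n}$, and at most $t\rho/2$ otherwise.
Also $j_T\ln(2n/t)\le j_T\ln n$. It remains to prove that $J=\sum_Tj_T$ obeys
\begin{equation}
\label{J}
J\ln n\le n(\ln d-1)+o(n).
\end{equation}

Discard the sets with $j_T=0$, and prune the leaves of the others until none is
left. This does not change $J$. Each set becomes a \emph{core}: a connected graph
with minimum degree at least $2$, with $t\le d^{10}$ vertices and $t-1+j$ edges,
where $j\ge1$.

We count the cores on $t$ given vertices. The degrees exceed $2$ by $2j-2$ in
total, so deleting at most $2j-2$ edges leaves only paths and cycles. Deleting at
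most $j$ more leaves at most $2j+1$ paths. A core is thus determined by an ordering
of its vertices, at most $2j$ breaks in the ordering, and at most $3j$ additional
edges. This gives at most $t!\,t^{8j}$ cores.

Consider families of $q$ disjoint cores with parameters $(t_i,j_i)$, and let
$n'=\sum t_i$. Each ordered list of parameters contributes to the expected number
of unordered families at most
\[
\frac{n!}{(n-n')!\,q!}\,p^{\,n'-q}\,(d^{80}p)^J
\le n!\,p^n\,e^{2/p}\,(d^{80}p)^J ,
\]
where we used $p^{-r}/r!\le e^{1/p}$ twice. There are at most $(2d^{10})^J$ lists
with a given $J$, and $n!\,p^n\le e\sqrt n\,(d/e)^n$. Summing over $J$, we find that
w.h.p.\ all families have
\[
J\ln(n/2d^{91})\le n(\ln d-1)+3n/d .
\]
In particular $J\ln d=o(n)$, and Eq.~(\ref{J}) follows.
\end{proof}

\begin{lemma}
\label{lem:construct}
Let $d\le2\ln n$. W.h.p.\ there is a partition into small sets with
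$\sum_Tm_T\ln(2n/t)\ge n(\alpha+\ln d-1)-o(n)$.
\end{lemma}

\begin{proof}
We expose the edges in two rounds. First we draw a random graph $G_1$ with edge
probability $(d-\sqrt d)/n$. Then we obtain $G$ by adding each missing edge
independently, with a probability that is at least $\sqrt d/n$.
Eqs.~(\ref{spectral}) and (\ref{small}) hold w.h.p.\ for $G_1$ as well. Put
$\delta=(\ln d)^{-2}$, $\eta=d^{-1/5}$ and $j=\lceil\ln d\rceil$. Let $R$ be any set
of $zn$ vertices, with $z\ge\delta$. All estimates below are uniform in $R$.

\emph{Step 1: many pairs of $R$ are close in $G_1$.} Repeatedly remove from $R$ a
vertex with fewer than $d'=(z-2\eta)d$ remaining neighbors in $G_1$. Suppose that
the removed set $X$ reaches size $\lceil\eta n\rceil$. Then fewer than $d'|X|$
edges join $X$ to $R\setminus X$. By Eq.~(\ref{spectral}) there are at least
$|X|\,[(z-\eta)d-O(\sqrt{d/\eta})]$ such edges, a contradiction. So we are left
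with a subgraph of $G_1$ on at least $zn/2$ vertices of $R$, with minimum degree at
least $d'$.

Let $N_i$ be the size of the ball of radius $i$ around a vertex in this subgraph.
Suppose that $N_{i+1}\le ne^{-\sqrt{\ln n}}$. By Eq.~(\ref{small}), the ball of
radius $i+1$ contains at least $(d'-2)N_i$ edges and at most $(1+o(1))N_{i+1}$
edges. Hence $N_{i+1}\ge(1-o(1))zdN_i$. If we only know that $N_{i+1}\le zn/2$,
Eq.~(\ref{spectral}) gives
\[
d'N_i\le\tfrac12zdN_i+C\sqrt{dN_iN_{i+1}},
\]
and so $N_{i+1}\ge2N_i$. Therefore every ball of radius
\[
r_z=\frac{\ln n}{\ln(zd)-o(1)}+O(\sqrt{\ln n})
\]
has more than $zn/2$ vertices. At least $\delta^2n^2/10$ nonadjacent pairs are then
joined in $G_1$ by a path inside $R$ of length at most $r_z$.

\emph{Step 2: closing cycles.} The second round links at least
$\delta^2n\sqrt d/20$ of these pairs, except with probability
$\exp(-c\delta^2n\sqrt d)=o(2^{-n})$. So w.h.p.\ this happens for all sets $R$ at
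once. Some vertex is then incident with $j$ of these new edges. The union of the
$j$ corresponding paths is a set $T\subseteq R$ with
\[
m_T\ge t-1+j,\qquad t\le t_z:=jr_z+1=(1+o(1))\ln n .
\]
Since $j\ln n/t_z=\ln(zd)-o(1)$, this set satisfies
\begin{equation}
\label{flower}
\frac{m_T}{t}\ln\frac{2n}{t}\ge\Big(1+\frac{j-1}{t_z}\Big)\ln\frac{2n}{t_z}
=\alpha+\ln d+\ln z-o(1).
\end{equation}

\emph{Step 3: the partition.} Start with $R$ equal to the whole vertex set, and
remove such sets $T$ one at a time until $|R|<\delta n$. The terms $\ln z$ of
Eq.~(\ref{flower}), summed over the removed vertices, give at least
$\ln(n!/n^n)\ge-n$.

Attach each remaining vertex that has a neighbor outside $R$ to the set of that
neighbor. All sizes stay $O(d\ln n)$, so each attachment increases
$\sum m_T\ln(2n/t)$ by at least $\ln n-O(\ln d)$. The set $X$ of the other remaining
vertices has all its neighbors in $R$. By Eq.~(\ref{spectral}),
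$cd|X|\le\delta d|X|+C\sqrt{d|X|\delta n}$, so $|X|=O(\delta n/d)$. We leave these
vertices as singletons. Compared with a value of $\alpha+\ln d$ each, the vertices
of $R$ lose $O(\delta n\ln d)+O(|X|\ln n)=o(n)$ in total.
\end{proof}

By Eqs.~(\ref{additive}) and (\ref{Dsmall}), the partition of
Lemma~\ref{lem:construct} has
\begin{equation}
\label{achieved}
\Delta/2\le n\sigma+o(n).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:er}}

We bound $\Delta$ from below for all partitions with at least two modules. By
Lemma~\ref{lem:conn} we may assume that the modules are connected.

\emph{Case 1: every module has $w_T\le0.7$.} If $d>\ln^3n$, then $\Delta>0$ by
Eqs.~(\ref{additive}) and (\ref{Dlarge}). Otherwise, let $n_L$ be the number of
vertices in large modules. The small modules have total degree
$d(n-n_L)+o(dn_L)+o(n)$. Eqs.~(\ref{additive})--(\ref{Dsmall}) and
Lemma~\ref{lem:cycles} give
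\begin{equation}
\label{case1}
\Delta/2\ge(n-n_L)\sigma+0.04\,dn_L
+\sum_{T\ \mathrm{small}}t\,\tilde\rho(t/\ln n)-o(n).
\end{equation}

In the remaining cases some module $T_0$ has $w_{T_0}>0.7$. Let $U$ be its
complement, and put $u=v_U$, $y=w_U<0.3$ and $f=2m_U$. Then $b_{T_0}=u-f$ and
$v_{T_0}+b_{T_0}=2M-f$. By convexity of $x\ln x$,
\[
\psi(T_0)\ge2M\ln2M-f(1+\ln2M)-2(u-f)\ln u .
\]
Let $m'=\sum_{T\subseteq U}m_T$, the sum being over modules. Then $B=2u-f-2m'$, and
convexity also gives
\[
B\ln(B/u)\ge(2u-f)\ln(2-f/u)-2m'\ln(2e).
\]
Substituting both bounds in Eq.~(\ref{map}) we obtain
\begin{equation}
\label{giant}
\Delta\ge(2u-f)\ln\Big(2-\frac fu\Big)-f\ln\frac ey
+\sum_{T\subseteq U}\Big[v_Tg(\mu_T)-2m_T\ln\frac{2eu}{v_T}\Big].
\end{equation}

\emph{Case 2: $U$ is large.} By Eq.~(\ref{large}), the first two terms of
Eq.~(\ref{giant}) are together at least
\[
u\,[1.7\ln1.7-0.3\ln(e/0.3)-o(1)]\ge0.23\,u .
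\]
Each bracket is at least $D(T)$, since $2u\le2M$. For large $T$ it is positive. For
small $T$, Eqs.~(\ref{small}) and (\ref{Dsmall}) give
$D(T)/2\ge v_T\ln2-t(\ln n+O(\ln d))$. If the small modules contain $n_s$ vertices,
their total degree is $dn_s+o(u)$ by Eq.~(\ref{large}). Since
$d\ln2-\ln n=\sigma+O(\ln d)$, we get
\begin{equation}
\label{case2}
\Delta/2\ge|U|\,[\,0.1\,d+\min(\sigma,0)\,].
\end{equation}

\emph{Case 3: $U$ is small.} Now $2m'\le f=O(u/d)$, and $g(\mu_T)=2\ln2+o(1)$ for all
$T\subseteq U$. Eq.~(\ref{giant}) yields $\Delta\ge(4\ln2-o(1))u-f\ln2M$, so
\begin{equation}
\label{case3}
\Delta/2\ge1.38\,b_U-m_U\ln2M .
\end{equation}
The right side is at least $-o(n)$. We claim that for $d\ge d_*$ it is positive for
all small $U$, w.h.p. This needs an argument because $U$ could consist of vertices
of low degree.

The claim is clear if $m_U=0$. For a fixed set $U$ of size $t$, the variables $m_U$
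and $b_U$ are independent. Since $d\ge1.442\ln n$,
\[
\mathbb E\,e^{-1.38b_U}\le e^{-0.748\,pt(n-t)}\le n^{-1.07t}.
\]
Let $1\le j\le1.04t$. The expected number of sets of size $t$ with $m_U=j$ and
$1.38b_U\le j\ln(2nd)$ is at most
\[
\Big(\frac{en}t\Big)^t\frac{(t^2p/2)^j}{j!}(2nd)^jn^{-1.07t}
\le\Big(\frac{en}t\Big)^te^t(td^2)^{1.04t}n^{-1.07t}\le n^{-0.02t}.
\]
The sum over $j$ and $t$ tends to zero, which proves the claim.

If $d\ge d_*+\epsilon$, then $\Delta>0$ in all three cases. This is part (a).

In the range of part (c) we have $\sigma\le-\epsilon/3$. In Cases 2 and 3 we have
$|U|\le0.31n$ and $\Delta/2\ge0.31n\sigma$, which is worse than
Eq.~(\ref{achieved}). So an optimal partition with connected modules falls under
Case 1. Comparing Eqs.~(\ref{achieved}) and (\ref{case1}) gives
\[
\min\Delta=2n\sigma+o(n),\qquad n_L=o(n),\qquad
\sum_{T\ \mathrm{small}}t\,\tilde\rho(t/\ln n)=o(n).
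\]
A disconnected module of an optimal partition contains no edge, and can be divided
into singletons at no cost. By the last estimate such modules cover $o(n)$
vertices. This proves (c), and also (b) for $d\ge1.1\ln n$.

Finally let $1+\epsilon\le d\le1.1\ln n$. If two components contain edges,
Lemma~\ref{lem:conn} applies. Otherwise we are left with the giant component.
W.h.p.\ it has at least $cn$ vertices, degrees at most $\ln^2n$ and average degree
at most $1.2\ln n$. Then $\log_2(2M/V_0)=(1-o(1))\log_2n$, and
Theorem~\ref{thm:upper}(b) applies. \qed

\section{Benchmark graphs}
\label{sec4}

\subsection{The range of recoverable sizes}

We now consider graphs built like the LFR benchmark~\cite{lfr08}, with degrees
bounded by a constant $K$. The vertices are divided into clusters, which form the
planted partition $\cP^*$. We write $s$ for the size of a cluster $S$. The sizes are
arbitrary, subject to $s_{\min}\to\infty$ and $s_{\max}=o(n/\ln n)$.

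Each cluster carries a simple graph of \emph{internal} edges. Each vertex also has
a prescribed number of external stubs, at least one, and their total $N$ is even.
The stubs are matched uniformly at random, subject to no two stubs of the same
cluster being paired. This produces the \emph{external} edges, which may be
parallel. The mixing parameter can be as close to $0$ or to $1$ as we like, if $K$
is large enough.

We require each internal graph to be \emph{random-like}, in the following sense.
For a constant $h>0$ and every proper subset $A\subset S$ of $a\ge1$ vertices:
\begin{itemize}
\item[(R1)] if $a\le s/2$, at least $ha$ edges join $A$ to $S\setminus A$;
\item[(R2)] $m_A\le a+a/(h\ln(s/a))$.
\end{itemize}

For a suitable $h=h(K)$, a uniformly random simple graph with given degrees between
$3$ and $K$ has both properties with probability tending to one as $s\to\infty$. It
suffices to check this in the configuration model, which is simple with probability
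bounded away from zero~\cite{bollobas01}. There (R1) is a known expansion
property~\cite{bkw14}. As for (R2), a given set spans $j$ or more edges with
probability at most $C^a(a/s)^j$. A violation requires
$j-a\ge\max\{1,a/(h\ln(s/a))\}$. So the expected number of violations is at most
$\sum_aC^ae^{-a/2h}(a/s)^{1/2}=O(s^{-1/2})$, if $h$ is small. The clusters may thus be
drawn at random, redrawing the rare ones that fail. From now on constants depend on
$K$ and $h$.

\begin{theorem}
\label{thm:exact}
There is a constant $C_0$ with the following property. Suppose that each cluster
$S$ has minimum internal degree $k_S\ge6$, and that
\[
s_{\min}\ge C_0\ln n,\qquad \max_S\frac{s}{n^{1-2/k_S}}\to0 .
\]
Then w.h.p.\ the planted partition is the unique optimal partition.
\end{theorem}

For clusters of constant internal degree $k$, Theorem~\ref{thm:upper} shows that the
upper end of this range cannot be raised by more than a factor of order
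$(\ln n)^{2/k}$. The lower end is, up to a constant, the merging limit of
Ref.~\cite{kawamoto15}. The next result describes graphs in which clusters on both
sides of the upper limit coexist.

\begin{theorem}
\label{thm:dissolve}
Suppose that all internal degrees equal $k\ge3$, and fix $\epsilon>0$. W.h.p., in
every optimal partition, the following holds for all but $o(n)$ vertices. If the
cluster of the vertex has size $s\le n^{1-2/k-\epsilon}$, its module has size
$s\,n^{\pm o(1)}$. If $s\ge n^{1-2/k+\epsilon}$, its module has size $n^{o(1)}$.
\end{theorem}

For example, let the cluster sizes follow a power law with exponent $\tau_2$, from
$\ln^2n$ up to $n^\beta$, where $1-2/k<\beta<1$. If $\tau_2=2$, the value of
$\ln s/\ln n$ at a random vertex is asymptotically uniform on $[0,\beta]$. Hence a
fraction $1-(1-2/k)/\beta$ of the vertices belong to clusters that are dissolved.
If $\tau_2<2$, almost all vertices do.

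\subsection{Preliminary estimates}

\begin{lemma}
\label{lem:few}
A cluster contains $O(s/\ln s)$ vertex-disjoint cycles.
\end{lemma}

\begin{proof}
Let $r=(h/10)\ln s$. At most $s/r$ of the cycles are longer than $r$. Two shorter
ones within distance $2r$ of each other would give a set of at most $4r$ vertices
with more edges than vertices, contrary to (R2). So the neighborhoods of radius $r$
of the short cycles are disjoint. The cluster is connected, so each of them has at
least $r$ vertices.
\end{proof}

\begin{lemma}
\label{lem:spread}
For large $n$, any $j$ given pairs of external stubs are all matched with
probability at most $(6/n)^j$.
\end{lemma}

\begin{proof}
Condition on some of the pairs, leaving $N'\ge4Ks_{\max}+4$ stubs. Take a matching
that contains the next pair $\{x,y\}$. There are at least
$N'-2-2Ks_{\max}\ge N'/2$ other ordered matched pairs $(x',y')$ for which we may
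switch to $\{x,x'\}$ and $\{y,y'\}$. The result determines the original matching and
$(x',y')$. So the conditional probability of $\{x,y\}$ is at most $2/N'$.

Multiplying these bounds gives $(2e/N)^j$ for $j\le j_0=N/2-2Ks_{\max}-2$. For
$j_0<j\le N/2$ we use only $j_0$ of the pairs. This loses a factor
$N^{O(s_{\max})}=e^{o(j)}$. Finally $N\ge n$ and $2e<6$.
\end{proof}

Give each pair $\pi$ of stubs in some family a weight $\lambda_\pi\ge1$. Expanding
over the subfamilies that are matched, we deduce from Lemma~\ref{lem:spread} that
\begin{equation}
\label{mgf}
\mathbb E\prod_{\pi\ \mathrm{matched}}\lambda_\pi
\le\exp\Big(\frac6n\sum_\pi\lambda_\pi\Big).
\end{equation}

For a group of clusters of sizes $s_1,\dots,s_r$, let $t_0=\sum s_i$ and
$H=\sum s_i\ln(t_0/s_i)$. Let $x$ be the number of external edges within the group.

\begin{lemma}
\label{lem:merge}
For every $\eta>0$ there is $C_0$ such that, if $s_{\min}\ge C_0\ln n$, then w.h.p.\
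every group of $r\ge2$ clusters satisfies $x\ln(en/t_0)\le\eta H$.
\end{lemma}

\begin{proof}
Let $t'$ be the total size without the largest cluster of the group. Then
\begin{equation}
\label{H}
H\ge t'\ln2,\qquad t'\ge\tfrac12rC_0\ln n .
\end{equation}
Let $j$ be the least integer with $j\ln(en/t_0)\ge\eta t'\ln2$. Every edge counted by
$x$ has an end outside the largest cluster. By Lemma~\ref{lem:spread},
\[
\mathbb P(x\ge j)\le\binom{Kt'}{j}\Big(\frac{6Kt_0}n\Big)^j
\le\Big(\frac{Ct_0}{\eta n}\ln\frac{en}{t_0}\Big)^j .
\]
If $t_0\le\delta n$, for a small constant $\delta=\delta(\eta)$, this is at most
$(t_0/en)^{j/2}\le e^{-\eta t'/3}$. There are at most $n^r$ groups of $r$ clusters, so
the union bound succeeds for large $C_0$. If $t_0>\delta n$, then
$x\ln(en/t_0)=O(t_0)$, whereas $H/t_0\ge\ln(\delta n/s_{\max})\to\infty$.
\end{proof}

Given a partition $\cP$, keep only the internal edges whose ends lie in the same
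module. We call the connected components of this graph the \emph{pieces} of $\cP$.
Each piece lies in one cluster and in one module. We will use the fact that a vertex
belongs to at most $(eK)^a$ sets of size $a$ that are connected by internal edges.

\subsection{Proof of Theorem~\ref{thm:exact}}

Let $\cP\neq\cP^*$. A piece containing more than half of its cluster is called the
\emph{body} of the cluster. All other pieces are \emph{fragments}, and $u$ denotes
their total size. A \emph{hole} is a connected component of what remains of a cluster
when its body, if any, is deleted. So each hole is a union of fragments. A body is
\emph{merged} if its module contains another body. Since $\cP\ne\cP^*$, there is a
fragment or a merged body. By hypothesis
\[
\omega:=\min_S\Big[\ln\frac ns-\frac2{k_S}\ln n\Big]\to\infty .
\]

\emph{Step 1: comparison with the planted partition.} The total cut of $\cP^*$ is
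$N$. Put $\Lambda=1+\ln N$. By convexity $B\ln B\ge N\ln N+\Lambda(B-N)$, and so
\[
M\,[L(\cP)-L(\cP^*)]\ge\sum_{S\in\cP^*}W(S)-\sum_{T\in\cP}W(T),\qquad
W(T)=m_T(\Lambda-\ln v_T)-\tfrac12v_Tg(\mu_T).
\]
Here $\Lambda-\ln v_T=\ln(n/t)+O(1)$.

Suppose that a module $T$ contains the bodies $Q_1,\dots,Q_r$ of the clusters
$S_1,\dots,S_r$, with $r\ge1$. Let $t_0$, $H_T$ and $x_T$ refer to this group of
clusters, so that $H_T=x_T=0$ if $r=1$. Let $u_T$ be the number of vertices in which
$T$ and $\bigcup S_i$ differ. Note that $\sum_Tu_T\le2u$ and $t\ge t_0/2$.

We have $m_{Q_i}\ge s_i/3$ and $m_{Q_i}\ln(v_{S_i}/v_{Q_i})\le C|S_i\setminus Q_i|$.
Moreover
\[
v_T/v_{Q_i}\ge1+\frac{t_0-s_i}{2Ks_i}\ge(t_0/s_i)^{1/2K}.
\]
It follows that
\[
\sum_im_{Q_i}(\Lambda-\ln v_T)\le\sum_im_{Q_i}(\Lambda-\ln v_{S_i})-cH_T+Cu_T .
\]
Next, the pair $(v_T,b_T)$ differs from $(\sum v_{S_i},\sum b_{S_i})$ by
$O(u_T+x_T)$. The ratio $\mu_0=\sum b_{S_i}/\sum v_{S_i}$ is at least $1/K$, so
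$|g(\mu)-g(\mu_0)|\le C|\mu-\mu_0|$ on $[0,1]$. Together with the concavity of $g$,
this gives
\[
v_Tg(\mu_T)\ge\sum_iv_{S_i}g(\mu_{S_i})-C(u_T+x_T).
\]
For modules without a body we simply use $g\ge0$.

The external edges between the bodies of $T$, and the error $Cx_T$ above, contribute
at most $Cx_T\ln(en/t_0)$ to $W(T)$. By Lemma~\ref{lem:merge} this is at most
$cH_T/2$, w.h.p., if $C_0$ is large.

Let $X(\cP)$ be the sum of $\ln(n/t)$ over the external edges that lie inside a
module, of size $t$, and have an end in a fragment. For a hole $U$, let $\bar m_U$ be
the number of internal edges with at least one end in $U$, and let $s$ be the size of
its cluster. Collecting terms, we obtain
\begin{equation}
\label{compare}
M\,[L(\cP)-L(\cP^*)]\ge\sum_{\mathrm{holes}\ U}\bar m_U\ln\frac ns
-\sum_{\mathrm{fragments}\ A}m_A\ln\frac n{|A|}-X(\cP)+c\sum_TH_T-Cu .
\end{equation}

\emph{Step 2: external edges at fragments.} Let $\nu(\cP)$ be the number of holes,
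plus the number of fragments, plus twice the number of merged bodies. We claim that
w.h.p.\ all partitions satisfy
\begin{equation}
\label{X}
X(\cP)\le\nu(\cP)\ln n+(C+\sqrt\omega)\,u .
\end{equation}

Label each module by the first vertex of its bodies, or by its first vertex if it has
no body. Then $\cP$ is determined by the following data:
\begin{itemize}
\item the first vertex of each hole;
\item the shape of each hole and its division into fragments, with at most $C^a$
choices for a hole of size $a$;
\item the module label of each fragment;
\item the set of clusters with a merged body, and their module labels.
\end{itemize}
Each label has at most $n$ values. For a large constant $C_1$ we therefore have
\[
\sum_\cP n^{-\nu(\cP)}e^{-C_1u}\le(1+1/n)^{2n}\le e^2,
\]
with one factor $1+1/n$ for each possible first vertex of a hole and one for each
cluster.

For a fixed $\cP$, each of the at most $Ku$ stubs of the fragments has at most $Kt$
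possible partners in its module. We give these pairs weight $n/t$, and
Eq.~(\ref{mgf}) yields $\mathbb E\,e^{X(\cP)}\le e^{6K^2u}$. Markov's inequality,
applied to the sum over $\cP$, shows that with probability at least
$1-e^{2-\sqrt\omega}$ all partitions have $X\le\nu\ln n+Cu+\sqrt\omega$. Since $X=0$
when $u=0$, Eq.~(\ref{X}) follows.

We insert Eq.~(\ref{X}) in Eq.~(\ref{compare}). By Eq.~(\ref{H}), the cost $2\ln n$ of
each merged body is absorbed by half of $c\sum H_T$, if $C_0$ is large. This leaves
\begin{equation}
\label{reduced}
M\,[L(\cP)-L(\cP^*)]\ge\sum_{\mathrm{holes}\ U}\big[Y(U)-(C+\sqrt\omega)|U|\big]
+c\sum_TH_T,
\end{equation}
where
\[
Y(U)=\bar m_U\ln\frac ns-\ln n
-\sum_{\mathrm{fragments}\ A\subseteq U}\Big(m_A\ln\frac n{|A|}+\ln n\Big).
\]
It suffices to prove that $Y(U)\ge c\,\omega|U|$ for every hole, since the right side
of Eq.~(\ref{reduced}) is then strictly positive. Write $k=k_S$ and $\ell=\ln(n/s)$.

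\emph{Step 3: holes with $|U|\le se^{-10/h}$.} By (R2), $m_U\le1.1|U|$. As the
internal graph is simple, this implies $m_U\le\frac32(|U|-1)$. Since $U$ is connected,
$\sum_A(m_A+1)\le m_U+1$. Also $\bar m_U\ge k|U|-m_U$ and
$\ell\ge(2/k)\ln n+\omega$. Using $k\ge6$ we get
\[
Y(U)\ge\omega\,\bar m_U+\Big(2|U|-2-\tfrac43m_U\Big)\ln n\ge3\,\omega|U| .
\]

\emph{Step 4: holes with $|U|>se^{-10/h}$.} Put $\Theta=k\ell/2-\ln n$. Then
$\Theta\ge3\omega$, and $\Theta\ge\frac12\ln n$ if $s\le\sqrt n$. In either case
$\ln n/\ln s=o(\Theta)$. For a fragment $A$ of size $a$, let $I_A\ge ka$ be the sum of
its internal degrees, and let $\xi=\ln(s/a)$. We claim that
\begin{equation}
\label{fragment}
\tfrac12I_A\ell-m_A\ln(n/a)\ge c\,\Theta a .
\end{equation}

If $\xi\le10/h$, then (R1) gives $I_A-2m_A\ge ha$. Since $\ln(n/a)=\ell+\xi$, the left
side is at least $ha\ell/2-Ca$. This proves the claim, because $\Theta\le K\ell/2$.

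If $\xi>10/h$, then (R2) shows that the left side is at least
\[
a\Big[\Theta+\ln a-\frac{\ln n}{h\xi}\Big].
\]
The subtracted term is at most $\frac1{10}\ln n$. This is less than $\Theta/2$ if
$s\le\sqrt n$, and less than $\ln a$ if $a\ge n^{1/4}$. In the remaining case
$\xi\ge\frac14\ln n$, and the subtracted term is at most $4/h\le\Theta/2$. This proves
Eq.~(\ref{fragment}).

If $A$ is a tree we have the stronger bound
$\frac12I_A\ell-(m_A+1)\ln n\ge\Theta a$. By Lemma~\ref{lem:few}, only $O(s/\ln s)$
fragments of $U$ are not trees. Finally $\bar m_U\ge\frac12\sum_AI_A$ and
$s=O(|U|)$, so
\[
Y(U)\ge c\,\Theta|U|-O\Big(\frac{s\ln n}{\ln s}\Big)=(c-o(1))\,\Theta|U| .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:dissolve}}

Let $\Phi(\cP)=\sum_Tm_T\ln(n/t)$. Since degrees are bounded, Eq.~(\ref{delta}) gives
$\Delta=-2\Phi+O(n)$. For a vertex $i$, let $s_i$ and $t_i$ be the sizes of its cluster
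and of its module, and put
\[
y_i=\max\{\ln n,\ (k/2)\ln(n/s_i)\}.
\]
Keep whole the clusters for which the second term is the larger, and divide the others
as in Lemma~\ref{lem:tree}. Comparison with this partition shows that every optimal
partition has
\begin{equation}
\label{philow}
\Phi\ge\sum_iy_i-o(n\ln n).
\end{equation}

We now bound $\Phi$ from above. For a set $T$, let $q_T$ be the number of components
formed by its internal edges, and let $z_T$ be the number of external edges inside it.
There are at most $\binom nqC^t\le(n/t)^q(eC)^t$ sets with $t$ vertices and $q$
components. By Eq.~(\ref{mgf}), $\mathbb E\,(n/t)^{z_T}\le e^{6K^2t}$. Hence
\[
\sum_T\mathbb E\,(n/t)^{z_T-q_T}\,e^{-t\sqrt{\ln n}}\to0 ,
\]
and w.h.p.\ every set has $(z_T-q_T)\ln(n/t)\le t\sqrt{\ln n}$. Consequently
\[
\Phi\le\sum_{\mathrm{pieces}\ A}(m_A+1)\ln(n/t)+o(n\ln n),
\]
where $t$ is the size of the module containing $A$.

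Call a piece of size $a$ \emph{heavy} if $a\ge se^{-\sqrt{\ln s}}$, and \emph{light}
otherwise. A heavy piece has $m_A\le ka/2$. A light piece has $m_A\le(1+o(1))a$ by
(R2), and $m_A+1=a$ if it is a tree. By Lemma~\ref{lem:few}, each cluster has $o(s)$
pieces that are heavy or contain a cycle. Therefore
\begin{equation}
\label{phiup}
\Phi\le\sum_iy_i'+o(n\ln n),
\end{equation}
where $y_i'=(k/2)\ln(n/t_i)$ if $i$ is in a heavy piece, and $y_i'=\ln(n/t_i)$
otherwise.

In a heavy piece $\ln t_i\ge\ln s_i-\sqrt{\ln n}$. So $y_i'\le y_i+o(\ln n)$ for every
vertex. Eqs.~(\ref{philow}) and (\ref{phiup}) then force $y_i'=y_i+o(\ln n)$ for all but
$o(n)$ vertices. Consider such a vertex. If $s_i\ge n^{1-2/k+\epsilon}$, its piece must be
light, and $\ln t_i=o(\ln n)$. If $s_i\le n^{1-2/k-\epsilon}$, its piece must be heavy,
and $\ln t_i=\ln s_i+o(\ln n)$. \qed

\section{Conclusions}
\label{sec5}

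We have shown that the map equation does break random subgraphs, and we have found where
this starts. Together with the merging limit of Ref.~\cite{kawamoto15}, this establishes
for the map equation both of the biases anticipated in Ref.~\cite{lf11}. For sparse
random-like clusters of internal degree $k\ge6$, the range of sizes that is free from both
extends from order $\ln n$ to about $n^{1-2/k}$.

The width of this range helps to explain why the splitting went unnoticed. The tests of
Ref.~\cite{lf11} on Infomap with broad size distributions had $10^4$ vertices, average
degree $20$ and clusters of at most $1000$ vertices. At mixing parameter $0.3$ the scale
$n^{1-2/k}$ is about $2700$. This is only an indication, since it ignores constant factors.
The ratio of this scale to $n$ tends to zero, so on ever larger sparse networks the largest
admissible module covers a vanishing share of the vertices.

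Our results concern the global minimum of the standard two-level map equation. They do not
describe the heuristics used to search for it, nor the
hierarchical~\cite{rosvall11}, Markov time~\cite{schaub12b} and
regularized~\cite{smiljanic20} variants. Except for Theorem~\ref{thm:upper} they are
asymptotic, and the error terms in our proofs decay slowly. When the internal degrees of a
cluster are unequal, our sufficient condition involves the smallest of them and our
necessary condition their average. Finding the exact limit between the two remains open.

\end{document}
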